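# Multi-stage treatment regimes for survival data with competing risks and a survival guarantee at every visit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Precision medicine for patients with competing risks must weigh overall survival against the incidence of a priority cause. For a single decision, Zhou et al. (2024) minimize this incidence among treatments whose restricted mean survival is within a fraction $\alpha$ of the best, and they prove consistency. We study the multi-stage problem, in which the tolerance must hold at every visit and the number of visits is random with bounded mean. Regimes without memory can lose almost all of the attainable benefit. An optimal regime is instead a two-phase rule that carries a nondecreasing weight on survival.

Our main result determines the cost of learning such a regime safely. We assume a Markov model with $p$ continuous covariates, transitions of known Hölder smoothness $s$, overlap, and conditionally independent censoring. Let $R^*(\alpha)$ be the optimal risk and $\rho_n=(\log n/n)^{s/(2s+p)}$. With probability at least $1-1/n$ for large $n$, our estimator respects the tolerance at all visits and has risk at most $R^*(\alpha-\kappa\rho_n)+\kappa\rho_n$. Conversely, at every distribution in the interior of the model with nondegenerate event times, every estimator with this guarantee has risk at least $R^*(\alpha-\kappa'\rho_n)$ with probability tending to one. Under a margin condition, the excess risk is $O(\rho_n\log n)$. The logarithm is absent with one visit and is in general unavoidable with two or more.

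# 1 Introduction

Precision medicine (PM) uses data to decide which patient should receive which treatment. When a patient faces several kinds of failure, the treatment that best prolongs overall survival (OS) need not be the one that best prevents the event of greatest concern, called the priority cause (PC).

Zhou et al. (2024) studied this conflict in chronic limb threatening ischemia, where amputation and death are competing risks (CR). Their rule has two phases. Phase 1 keeps the treatments whose restricted mean survival is at least $1-\alpha$ times the best available for the patient. Phase 2 chooses among them by the cumulative incidence function (CIF) of the PC. The rule is attractive because it makes a promise to each patient: no more than a fraction $\alpha$ of expected survival is given up.

Two questions remain. First, chronic disease is treated repeatedly, and Zhou et al. leave the multi-stage setting open. Repeating their rule with the optimal $Q$-functions breaks the promise, since each visit may spend the whole tolerance. Second, consistency does not ensure that an estimated rule keeps the promise. One would like a regime that does, and one would like to know what this costs.

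We answer both questions. Call a regime *$\alpha$-tolerant* if the promise holds at every visit, given everything that has happened so far. When the expected number of visits is bounded, we identify the tolerant regime with the smallest PC risk. In a smooth Markov model with censoring, we then show that keeping the promise with high probability amounts to lowering $\alpha$ by a multiple of $\rho_n$. Our estimator matches the best regime for such a lowered tolerance, up to an additive $O(\rho_n)$. Every estimator with the same guarantee must lower the tolerance by this order, and it must do so at each regular distribution, not only at a least favorable one. Both statements allow an unbounded number of visits and need no margin condition.

Section 2 reviews related work. Section 3 gives the framework, the optimal regime and the estimator. Section 4 states the theoretical results, Section 5 gives two examples, and Section 6 is a discussion. Proofs are in the Supplementary Material.

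# 2 Background

We first review PM methods for several outcomes and then the ideas from other fields that we use.

## 2.1 PM methods for survival and multiple outcomes

Cho et al. (2023) estimate multi-stage regimes for one censored outcome, and She et al. (2025) allow an indefinite number of visits. Laber et al. (2014) handle two outcomes by recommending sets of treatments. Liu et al. (2024) and Lei and Qu (2026) constrain cumulative risk on average over the population, which allows the loss of one patient to be offset by the gain of another.

For one decision, the closest statistical result is that of Reeve et al. (2023). They find minimax rates for selecting a subgroup on which a regression function exceeds a threshold with high probability. We know of no earlier rates for multi-stage regimes with continuous covariates and a guarantee after every history.

## 2.2 Foundational ideas for constraints after every history

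Constraints on the expected future after every history are called participation constraints in economics. The idea that their Lagrange multipliers accumulate into a nondecreasing weight comes from contract theory (Harris and Holmström, 1982; Marcet and Marimon, 2019). Our Theorem 3 is a version of that principle for the two-phase rule.

For known finite models, Zhang et al. (2022) show that memory and randomization are needed, and they give efficient planning algorithms based on Pareto frontiers. Gan and Mandal (2026) give a planning algorithm with arbitrarily small constraint violations. Gan et al. (2023) study online learning in finite models with approximately satisfied constraints. In our problem the state is continuous, the data are censored, the threshold is itself unknown, and the constraints must hold exactly.

Our estimator borrows promised continuation values from this literature, constraint tightening from constrained reinforcement learning (Vaswani et al., 2022), and recursive variance reduction from Jin et al. (2024). The lower bound is in the spirit of Low (1997), who showed that honest confidence intervals must be long even at favorable distributions.

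# 3 Proposed Methods

## 3.1 Framework and Notation

At visit $k$ a patient has state $Z_k$ in a standard Borel space and receives a treatment $A_k$ from a finite set $\mathcal A$. The stage ends with a failure, with the next visit, or at the study end $\tau$. Let $T$ be the failure time, and let cause 1 be the PC.

For a state $z$ and treatment $a$, define:

- $r(z,a)$, the expected event-free time in the stage;
- $c(z,a)$, the expectation of $(\tau-T)\mathbf 1\{\text{cause 1 occurs in the stage}\}$;
- $Pf(z,a)$, the expectation of $f$ at the next state, counted as zero if there is no next visit.

**Assumption 1** (Markov model and number of visits). *In the data and under every regime, the outcome of a stage has the same conditional law given the past, and this law depends only on $(Z_k,A_k)$. From every state and under every regime, the expected number of visits is at most $N$.*

The first part combines the usual causal assumptions with a Markov property. For Theorems 3 and 4 the Markov property is no restriction, because the state may be the whole history.

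A regime $d$ may use the history and independent randomization. Let $\mathcal F_k$ contain the states, treatments and randomizations up to and including the choice of $A_k$. We write $r_k=r(Z_k,A_k)$, and similarly for other functions. All such quantities are zero after the last visit. The two criteria of Zhou et al. are
$$\int_0^\tau S^{(d)}(t)\,dt=E_d\sum_k r_k,\qquad R(d):=\int_0^\tau F_1^{(d)}(t)\,dt=E_d\sum_k c_k .$$
We call $R(d)$ the risk. Let $V^*=\max_aQ^*$ and $Q^*=r+PV^*$ be the optimal value functions for OS.

**Definition 1** (Tolerant regimes). *A regime is $\alpha$-tolerant, for $0<\alpha<1$, if almost surely at every visit*
$$E_d\Big(\sum_{j\ge k}r_j\,\Big|\,\mathcal F_k\Big)\ge(1-\alpha)V^*(Z_k).\tag{1}$$
*The infimum of $R(d)$ over $\alpha$-tolerant regimes is denoted by $R^*(\alpha)$.*

Let $g=V^*-Q^*$ be the survival lost by one treatment decision, and let $\sigma=\alpha V^*-g$ be the tolerance it leaves unused. Put
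$$L_k=E_d\Big(\sum_{j\ge k}g_j\,\Big|\,\mathcal F_k\Big),\qquad R_k=E_d\Big(\sum_{j\ge k}c_j\,\Big|\,\mathcal F_k\Big).$$
By telescoping, the left side of (1) equals $V^*(Z_k)-L_k$. Thus (1) says that $L_k\le\alpha V^*(Z_k)$, or equivalently
$$E_d(L_{k+1}\mid\mathcal F_k)\le\sigma_k .\tag{2}$$
In particular, $A_k$ must lie in the Phase 1 set $A^s(Z_k)$, where $A^s(z)=\{a:\sigma(z,a)\ge0\}$. By (2), a treatment also restricts all later decisions.

To describe the optimal regime, we introduce a weight $\lambda\ge0$ on lost survival and the equations
$$\begin{aligned}q(z,a,\mu)&=c(z,a)+PD(\cdot,\mu)(z,a),\\ J(z,a,\lambda)&=\lambda g(z,a)+\sup_{\mu\ge\lambda}\{q(z,a,\mu)-(\mu-\lambda)\sigma(z,a)\},\\ D(z,\lambda)&=\min_{a\in A^s(z)}J(z,a,\lambda).\end{aligned}\tag{3}$$
The solution is concave in the weight, and $\partial^+$ and $\partial^-$ denote its right and left derivatives. For $a\in A^s(z)$ define the index
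$$m(z,a)=\inf\{\mu\ge0:\partial^+q(z,a,\mu)\le\sigma(z,a)\}\in[0,\infty].$$

---

**Algorithm 1** The optimal regime $d^*$

The regime stores a weight $\lambda$ and a sign $\xi$, initially $(0,+)$. At a visit with state $z$:

1. Phase 1: form $A^s(z)$.
2. Phase 2: give a treatment $a\in A^s(z)$ that minimizes $J(z,a,\lambda)$. Break ties so that $\partial^\xi J(z,a,\lambda)=\partial^\xi D(z,\lambda)$.
3. If $\partial^\xi q(z,a,\lambda)\le\sigma(z,a)$, keep $(\lambda,\xi)$. Otherwise set $\lambda=m(z,a)$, and draw a new sign so that the mean of $\partial^\xi q(z,a,\lambda)$ equals $\sigma(z,a)$.

At $\lambda=\infty$, $D$ and $q$ are defined as limits and derivatives are zero. Step 2 then minimizes $q(z,a,\infty)$ among treatments with $g(z,a)=0$.

---

With one visit, $q=c$ and this is the rule of Zhou et al.

## 3.2 Proposed Estimators

For estimation, let $z=(x,v)$, where $x$ lies in a finite set and $v\in[0,1]^p$. Some coordinates of $v$ may be baseline covariates that never change. The state determines the time since baseline $t(z)$ and the longest possible stage length $\Delta(z)\le\tau-t(z)$. Both functions are known and Lipschitz, and $\min\Delta>0$.

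The outcome of a stage is $O=(U,\epsilon,W)$. The stage lasts $\Delta(z)U$, with $U\in(0,1]$. The cause of failure is $\epsilon\in\{1,2\}$, and $\epsilon=0$ means no failure. The variable $W$ contains the new values of the non-baseline coordinates, and $z\oplus W$ denotes the next state. If there is no next visit, we put $W=\dagger$ and $f(z\oplus\dagger)=0$.

Let $C$ be the censoring time within the stage, on the same scale as $U$. We observe $X=U\wedge C$ and $\delta=\mathbf 1\{U\le C\}$, and we observe $O$ if $\delta=1$. Censoring ends the record. The data are $n$ independent and identically distributed patient records.

**Assumption 2** (Censoring). *Given the current state and treatment, $C$ is independent of $O$ and of the past. Its survival function $G(u\mid z,a)$ is continuous, with $G(0\mid z,a)=1$. Moreover, $\Pr(U=1,\epsilon=0,C\ge1\mid z,a)\ge M>0$.*

It follows that $V^*\ge r\ge r_0:=M\min\Delta>0$.

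**Assumption 3** (Overlap). *Let $f_k$ be the subdensity of $(Z_k,A_k)$ on the event that visit $k$ is observed. For some $K_0$ and $\zeta$, we have $\sum_{k\le K_0}f_k\ge1/\zeta$ and $\sum_{k\ge1}f_k\le\zeta$.*

### 3.2.1 Censored regression

Partition $[0,1]^p$ into congruent cubes of side $1/\lceil n^{1/(s\wedge1)}\rceil$, where $s$ is the smoothness in Assumption 4 below. Let $z^\circ$ be $z$ with $v$ moved to the center of its cube.

Consider a fold of $n'$ patients. For each patient, draw a visit number uniformly from $\{1,\dots,K_0\}$ and retain that visit if it was observed. Put $h=(\log n/n')^{1/(2s+p)}$. Let $w_i(z^\circ,a)$ be the local polynomial weights of degree $\lceil s\rceil-1$ with the box kernel and bandwidth $h$, using retained visits with the same $x$ and $a$. The weights are zero if the design matrix is singular.

Let $\widehat H_1(u)$ and $\widehat H_0(u)$ be the weighted averages of $\mathbf 1\{X_i\ge u\}$ and $\mathbf 1\{X_i\le u,\delta_i=0\}$. Define
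$$\widehat G(u\mid z^\circ,a)=M\vee\exp\Big(-\int_0^u\frac{d\widehat H_0}{\widehat H_1\vee M}\Big),\qquad \widehat E\{F(O)\}=\sum_i\frac{w_i(z^\circ,a)\,\delta_iF(O_i)}{\widehat G(X_i\mid Z_i^\circ,a)} .$$
The estimates at $(z,a)$ are
$$\widehat r=\Delta(z^\circ)\widehat E(U),\qquad \widehat c=\widehat E\big[\{\tau-t(z^\circ)-\Delta(z^\circ)U\}\mathbf 1\{\epsilon=1\}\big],\qquad \widehat Pf=\widehat E\{f(z^\circ\oplus W)\}.$$

### 3.2.2 Estimation Procedure

Each phase solves an equation of the form $q=f+P\Gamma q$. Splitting the sample equally among the required iterations would cost a logarithmic factor. We therefore regress only the increments. Given an estimate $\widehat f$, set $q_0=0$, $q_1=\widehat f$ and
$$q_{j+1}=q_j+\widehat P_j(\Gamma q_j-\Gamma q_{j-1}),\qquad j=1,\dots,j_n:=\lceil\log^2n\rceil.\tag{4}$$
Here $\widehat P_j$ uses a fresh fold of $\lfloor n/(8j^2)\rfloor$ patients. The output is $q_{j_n+1}$.

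---

**Algorithm 2** The proposed estimator $\widehat d$

**Input:** the data, $\alpha$, a constant $\kappa_1$, and the grid $\Lambda=\{0,1/n,2/n,\dots,n\}$.

1. Compute $\widehat r$ and $\widehat c$ from a fold of $\lfloor n/8\rfloor$ patients.

2. Phase 1: run (4) with $\widehat f=\widehat r$ and $\Gamma q=\max_aq$ to obtain $\widehat Q$. Set
$$\widehat V=\max_a\widehat Q,\qquad \widehat g=\widehat V-\widehat Q,\qquad \widehat b=(\alpha\widehat V-\kappa_1\rho_n)_+ .$$

3. Phase 2: run (4) with $\widehat f=\widehat c$ and, for $\lambda\in\Lambda$,
$$\Gamma q(z,\lambda)=\min_{\substack{a\in\mathcal A,\ y\ge0\\ \widehat g(z,a)+y\le\widehat b(z)}}\Big[\lambda\{\widehat g(z,a)+y\}+\max_{\mu\in\Lambda}\{q(z,a,\mu)-\mu y\}\Big].\tag{5}$$
Call the output $\widehat q$, and let $(\widehat a,\widehat y)(z,\lambda)$ attain (5) for $q=\widehat q$. The promised survival loss and promised risk are
$$\widehat L(z,\lambda)=\widehat g(z,\widehat a)+\widehat y,\qquad \widehat R(z,\lambda)=\max_{\mu\in\Lambda}\{\widehat q(z,\widehat a,\mu)-\mu\widehat y\}.$$

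4. Using a fresh fold of $\lfloor n/8\rfloor$ patients, compute for each $(z,\lambda)$
$$\widehat e_1(\mu)=\widehat c(z,\widehat a)+\widehat P\widehat R(\cdot,\mu)(z,\widehat a)-\widehat R(z,\lambda),\qquad \widehat e_2(\mu)=\widehat P\widehat L(\cdot,\mu)(z,\widehat a)-\widehat y .$$
Let $\widehat\pi(\cdot\mid z,\lambda)$ be a distribution on $\Lambda$ that minimizes the larger of the means of $\widehat e_1$ and $\widehat e_2$.

**Output:** the regime that starts with $\lambda=0$, gives $\widehat a(Z_k,\lambda)$ at visit $k$, and then draws its next weight from $\widehat\pi(\cdot\mid Z_k,\lambda)$.

---

The folds use fewer than $n$ patients in total.

# 4 Theoretical Properties

In addition to Assumptions 1–3, the estimation results need smoothness of the transitions. No smoothness is assumed for $D$, which can jump where the Phase 1 set changes.

**Assumption 4** (Smoothness). *There are $s,B>0$ such that, for all $x$, $a$ and measurable $|f|\le1$, the functions $v\mapsto E\{f(W)\mid x,v,a\}$ and $v\mapsto E\{f(U,\epsilon,C)\mid x,v,a\}$ have Hölder-$s$ norm at most $B$.*

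Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–4, with the state structure and all constants fixed and known.

**Definition 2** (Safe estimators and regular distributions). *An estimator is safe if, for all large $n$ and every $\mathbb P\in\mathcal P$, it returns an $\alpha$-tolerant regime with probability at least $1-1/n$. A distribution $\mathbb P\in\mathcal P$ is regular if it satisfies Assumption 4 with a constant smaller than $B$ and, for all $(z,a)$,*
$$\Pr(\epsilon\ne0\mid z,a)>0,\qquad \operatorname{Var}(U\mid\epsilon\ne0,z,a)>0 .$$

The next assumption is used only to turn the main bounds into explicit rates. It is the multi-stage counterpart of Assumption 10 of Zhou et al. Write $\sigma_{\min}$ for the minimum of $\sigma_k$ over a patient's visits.

**Assumption 5** (Margin). *For some $\kappa_0$, under $d^*$ we have $\Pr(\sigma_{\min}\le u)\le\kappa_0u$ for all $u>0$.*

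## 4.1 Treatment Regime Estimator

Recall that $\rho_n=(\log n/n)^{s/(2s+p)}$.

**Theorem 1** (Safety and risk of the estimator). *There are constants $\kappa_1,\kappa_2,n_0$, depending only on $\mathcal P$ and $\alpha$, such that the following holds for every $\mathbb P\in\mathcal P$ and $n\ge n_0$. With probability at least $1-1/n$, the regime $\widehat d$ of Algorithm 2 is $\alpha$-tolerant from every initial state, and*
$$R(\widehat d)\le R^*(\alpha-\kappa_2\rho_n)+\kappa_2\rho_n .$$

**Theorem 2** (Lower bound at every regular distribution). *For every regular $\mathbb P\in\mathcal P$ and every $\alpha\in(0,1)$ there is $\kappa_3>0$ with the following property. If $\widetilde d$ is any safe estimator, then with $\mathbb P$-probability tending to one, $\widetilde d$ is $(\alpha-\kappa_3\rho_n)$-tolerant. On that event,*
$$R(\widetilde d)\ge R^*(\alpha-\kappa_3\rho_n).$$

The difficulty of safe learning is therefore governed by the curve $R^*$ just to the left of $\alpha$. We call $R(d)-R^*(\alpha)$ the excess risk.

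**Corollary 1** (Consistency and rates). *Let $\mathbb P\in\mathcal P$ be regular.*

*(a) Some safe estimator has excess risk tending to zero in probability at $\mathbb P$ if and only if $R^*$ is left-continuous at $\alpha$.*

*(b) For almost every $\alpha$, the excess risk of $\widehat d$ is $O_{\mathbb P}(\rho_n)$. Whenever $R^*$ has a finite nonzero left derivative at $\alpha$, this order is attained by $\widehat d$ and no safe estimator improves it at $\mathbb P$.*

*(c) Under Assumption 5, the excess risk of $\widehat d$ is $O_{\mathbb P}(\rho_n\log n)$. It is $O_{\mathbb P}(\rho_n)$ if there is only one visit.*

Proposition 2 below shows that the logarithm in (c) cannot be removed.

## 4.2 The Optimal Regime

The next two results need only Assumption 1.

**Theorem 3** (Form of the optimal regime). *Equations (3) have a unique bounded measurable solution $D$, and $0\le D\le\tau$. The regime $d^*$ is $\alpha$-tolerant, and*
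$$R(d^*)=R^*(\alpha)=E\,D(Z_1,0).$$
*Its weight after visit $k$ is $\max_{j\le k}m(Z_j,A_j)$. Among $\alpha$-tolerant regimes with risk $R^*(\alpha)$, it has the largest restricted mean survival.*

The last statement also supplies the tie-breaker that the single-stage rule lacks.

**Theorem 4** (Sensitivity to the tolerance). *For every $\alpha$-tolerant regime $d$ and $0<\eta<\alpha$,*
$$R^*(\alpha-\eta)\le R(d)+2\tau\,E_d\min\Big(1,\frac{2\eta\tau}{\sigma_{\min}}\Big).$$

This bound contains no factor for the number of visits. Only the tightest visit of each patient matters.

# 5 Examples

## 5.1 Regimes Without Memory

A regime is *memoryless* if its treatment distribution depends only on the current state, which may include the visit number. Backward induction on the state produces such regimes.

Let $\tau=1$, with visits at times $0=t_1<\dots<t_K<1/2$, and fix $0<\omega<1-\alpha$. Each patient has a first crisis at a uniformly distributed visit and no failure before it. Treatment matters only during a crisis, and the state then records only the crisis and the visit number $k$.

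Treatment 0 leads to a cause 1 failure at time $1/2$. With probability $1-\omega$, treatment 1 leads to a cause 2 failure at time
$$t_k+\frac{1-\alpha-\omega}{1-\omega}\Big(\frac12-t_k\Big).$$
With probability $\omega$, it leads to another crisis at a uniformly chosen later visit, or to a cause 2 failure at time $1/2$ if $k=K$.

**Proposition 1.** *In this model, some $\alpha$-tolerant regime has PC probability at most $\omega$. Every memoryless $\alpha$-tolerant regime has PC probability at least $1-1/K$.*

Zhang et al. (2022, Example 2) give a related example with fixed thresholds.

## 5.2 The Logarithmic Factor

Let $K\ge2$, $\tau=K$ and $\alpha\le1/18$, with visits at times $0,\dots,K-1$. The continuous covariates are uniform and are all measured at baseline. In the data, two treatments are randomized equally and there is no censoring.

In each stage a failure occurs with probability $1/2$. Its time within the stage has density $1-12g(2u-1)$ on $(0,1)$, so that $r=3/4-g$. Treatment 0 has $g=0$. Hence the optimal value at the first visit is $V_1=\frac32(1-2^{-K})$. Treatment 1 has
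$$g=\alpha(V_1-v_1/8)\ \text{ at visit 1},\qquad g=\alpha v_1/2\ \text{ at visit 2},\qquad g=0\ \text{ later}.$$
Failures under treatment 0 in the first two stages have cause 1. All other failures have cause 2.

**Proposition 2.** *This distribution is regular in a class $\mathcal P$ for every $s>0$, and it satisfies Assumption 5. Every safe estimator has excess risk at least a positive constant times $\rho_n\log n$ at this distribution, with probability tending to one.*

# 6 Discussion

We have carried the two-phase rule to any number of visits with bounded mean, while keeping its guarantee for each patient. The optimal regime remembers one weight and a sign for ties. In the smooth Markov model, learning it safely from censored data costs a reduction in tolerance of order $\rho_n$, and this reduction is necessary at every regular distribution.

The results have limitations. The estimator needs a Markov state of fixed dimension and known model constants. Theorem 2 concerns the confidence level $1-1/n$. It does not match the additive term in Theorem 1 where $R^*$ is flat. The grids and sample splits were chosen for the proofs, and we have not studied numerical performance. Replacing local polynomials by forests would require an error bound like Lemma 3 below.

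# Supplementary Material

# A Notation Table

| Symbol | Meaning |
|---|---|
| $g,\ \sigma$ | Survival lost by a decision; tolerance left unused |
| $L_k,\ R_k$ | Expected survival loss and risk from visit $k$ on |
| $D,\ m$ | Solution of (3); index of a state and treatment |
| $N,\ r_0$ | Bound on the expected number of visits; lower bound on $r$ |
| $\lVert\cdot\rVert$ | Supremum norm |

# B Preliminary Results

**Lemma 1.** *(i) There is a function $\nu$ with $1\le\nu\le N$ and $P\nu\le(1-1/N)\nu$. Thus $P$ contracts the norm $\|f\|_\nu=\|f/\nu\|$.*

*(ii) Suppose $Y_k$ and $e_k$ are adapted and uniformly bounded, and $Y_k\le e_k+E(Y_{k+1}\mid\mathcal F_k)$ at every visit. Then $Y_k\le E(\sum_{j\ge k}e_j\mid\mathcal F_k)$.*

*Proof.* Put $\nu_0=0$ and $\nu_{j+1}=1+\max_aP\nu_j$. Then $\nu_j$ is the largest expected number of visits among the first $j$. It increases to a limit $\nu\le N$, and $P\nu\le\nu-1\le(1-1/N)\nu$.

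For (ii), iterate the inequality. The remainder vanishes by bounded convergence, because the number of visits is finite almost surely. □

**Lemma 2** (Weak duality). *Let $\widetilde g\ge0$ and $\widetilde D$ be bounded, let $e\ge0$, and let $\Lambda'\subset[0,\infty)$ be countable and contain $0$. Along any regime put*
$$\widetilde L_k=E\Big(\sum_{j\ge k}\widetilde g_j\,\Big|\,\mathcal F_k\Big),\qquad y_k=E(\widetilde L_{k+1}\mid\mathcal F_k).$$
*Suppose that at every visit and for every $\lambda\in\Lambda'$,*
$$\widetilde D(Z_k,\lambda)\le\lambda\widetilde L_k+\sup_{\mu\in\Lambda'}\{c_k+P\widetilde D(\cdot,\mu)(Z_k,A_k)-\mu y_k\}+e.\tag{S1}$$
*Then $\widetilde D(Z_1,\lambda)\le R_1+\lambda\widetilde L_1+Ne$ for every $\lambda\in\Lambda'$.*

*Proof.* The process $Y_k=\sup_{\lambda\in\Lambda'}\{\widetilde D(Z_k,\lambda)-\lambda\widetilde L_k\}-R_k$ is bounded because $0\in\Lambda'$. A supremum of conditional expectations is at most the conditional expectation of the supremum. Hence (S1) gives $Y_k\le e+E(Y_{k+1}\mid\mathcal F_k)$, and Lemma 1(ii) applies. □

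# C Proof of Theorem 1

Throughout this section $n$ is large. Constants in $O(\cdot)$ depend only on $\mathcal P$, and in particular not on $\kappa_1$. Call $f$ *cellwise constant* if $f(z)=f(z^\circ)$. All functions computed in Algorithm 2 are cellwise constant.

**Lemma 3** (Censored regression). *Take a fold of size $n'\ge n/\log^5n$, and at most $n^3$ bounded cellwise constant functions $f$ chosen independently of that fold. With probability at least $1-n^{-2}$, simultaneously for all these $f$,*
$$\|\widehat r-r\|+\|\widehat c-c\|=O(h^s),\qquad \|\widehat Pf-Pf\|=O(h^s)\|f\| .$$

*Proof.* The retained visits are independent. By Assumption 3, their states and treatments have a subdensity between $1/(K_0\zeta)$ and $\zeta$.

Fix a cell center and a treatment. The expectation of the local design matrix, rescaled and divided by $n'h^p$, has smallest eigenvalue bounded away from zero. Since $n'h^p$ grows at least as a power of $n$, Bernstein's inequality gives the same for the sample matrix. It also bounds the number of local observations by $O(n'h^p)$. The failure probability is smaller than any power of $n$. On the complementary event, the weights reproduce polynomials of degree $\lceil s\rceil-1$ and
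$$\sum_i|w_i|=O(1),\qquad \sum_iw_i^2=O\{1/(n'h^p)\}=O(h^{2s}/\log n).$$

Condition on the states and treatments. Consider a bounded response whose conditional mean has bounded Hölder-$s$ norm. Its weighted average has bias $O(h^s)$. By Hoeffding's inequality, its deviation is $O(h^s)$ outside an event of probability $n^{-\ell}$, for any fixed $\ell$.

The same bound holds uniformly in $u$ for the responses $\mathbf 1\{X_i\ge u\}$ and $\mathbf 1\{X_i\le u,\delta_i=0\}$. Indeed, symmetrize and order the $X_i$. Doob's inequality then bounds the expected supremum by $O\{(\sum w_i^2)^{1/2}\}$, and the bounded differences inequality gives the tail.

Let $H_1$ and $H_0$ be the conditional means of these two responses. Assumption 2 gives $H_1\ge M$ and $G\ge M$ on $[0,1]$, and $-\log G(u)=\int_0^udH_0/H_1$. Write
$$\int_0^u\frac{d\widehat H_0}{\widehat H_1\vee M}-\int_0^u\frac{dH_0}{H_1}=\int_0^u\Big(\frac1{\widehat H_1\vee M}-\frac1{H_1}\Big)d\widehat H_0+\int_0^u\frac{d(\widehat H_0-H_0)}{H_1}.$$
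The first term is $O(h^s)$ because $\widehat H_0$ has total variation at most $\sum|w_i|$. The second is $O(h^s)$ by integration by parts, because $1/H_1$ is monotone and bounded.

By Assumption 4, replacing a state by its cell center changes $G$ by $O(1/n)$. We may therefore replace $\widehat G(X_i\mid Z_i^\circ,a)$ by $G(X_i\mid Z_i,a)$ in $\widehat E\{F(O)\}$, at a cost of $O(h^s)\|F\|$. The resulting response is bounded by $\|F\|/M$ and has conditional mean $E\{F(O)\mid Z_i,a\}$. For each $F$ used in Section 3.2.1, Assumption 4 applies to this mean. This proves the bounds at a cell center.

There are polynomially many centers and functions, so a union bound covers them all. Finally, $f(z\oplus W)=f(z^\circ\oplus W)$ for cellwise constant $f$. Hence $Pf$ varies by $O(1/n)\|f\|$ within a cell. Since $t$ and $\Delta$ are Lipschitz, $r$ and $c$ vary by $O(1/n)$. □

Apply Lemma 3 to each fold, conditionally on the earlier folds. There are $2j_n+2$ folds, so all its conclusions hold with probability at least $1-1/n$. We work on this event. Since $s/(2s+p)<1/2$, the error in step $j$ of (4) is $O(j\rho_n)$ times the norm of the function regressed.

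**Lemma 4** (Approximate fixed point). *In either phase, the output $q$ of (4) satisfies $\|q\|=O(1)$ and $\|q-f-P\Gamma q\|=O(\rho_n)$, where $f=r$ in Phase 1 and $f=c$ in Phase 2.*

*Proof.* The minimum in (5) is over a nonempty set, because some treatment has $\widehat g=0$ and $y=0$ is then allowed. In both phases $\Gamma0=0$, and
$$|\Gamma q-\Gamma q'|(z,\lambda)\le\max_{a,\mu}|q-q'|(z,a,\mu).$$
By Lemma 1(i) and $j_n\rho_n\to0$,
$$\|q_{j+1}-q_j\|_\nu\le\Big\{1-\frac1N+O(j\rho_n)\Big\}\|q_j-q_{j-1}\|_\nu\le\Big(1-\frac1{2N}\Big)\|q_j-q_{j-1}\|_\nu .$$
The increments thus decay geometrically, and $\|q\|=O(1)$. Summing (4) over $j$ gives
$$\|q_{j_n+1}-\widehat f-P\Gamma q_{j_n}\|\le\sum_jO(j\rho_n)\Big(1-\frac1{2N}\Big)^{j-1}=O(\rho_n).$$
Also $\|\widehat f-f\|=O(\rho_n)$ and $\|q_{j_n+1}-q_{j_n}\|=O(1/n)$, which proves the claim. □

*Proof of Theorem 1.* Lemma 4 and the contraction property give
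$$\|\widehat V-V^*\|+\|\widehat g-g\|=O(\rho_n).\tag{S2}$$
Put $\widehat D=\Gamma\widehat q$, so that $\widehat D(z,\lambda)=\widehat R(z,\lambda)+\lambda\widehat L(z,\lambda)$. Lemma 4 also gives
$$\|\widehat q-c-P\widehat D\|=O(\rho_n).\tag{S3}$$
The promises are bounded, since $0\le\widehat L\le\widehat b=O(1)$ and $|\widehat R|\le\|\widehat q\|=O(1)$.

*Step 1: both promises can be passed to the next visit.* Fix $(z,\lambda)$. Let $e_1,e_2$ be the quantities in step 4 of Algorithm 2, with $c$ and $P$ in place of $\widehat c$ and $\widehat P$. They are $O(1)$, and they differ from $\widehat e_1,\widehat e_2$ by $O(\rho_n)$. Since $\widehat R(z,\lambda)\ge\widehat q(z,\widehat a,\mu)-\mu\widehat y$, (S3) yields
$$e_1(\mu)+\mu e_2(\mu)\le O(\rho_n)\qquad\text{for all }\mu\in\Lambda.\tag{S4}$$
We claim that some distribution on $\Lambda$ makes both means at most $O(\rho_n)$. There are three cases.

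- If $e_2(0)\le0$, use the point $\mu=0$.
- If $e_2>0$ on all of $\Lambda$, use $\mu=n$. Then (S4) gives $e_1(n)\le O(\rho_n)$ and $e_2(n)=O(1/n)$.
- Otherwise there are adjacent grid points $\mu'=\mu-1/n$ and $\mu$ with $e_2(\mu')>0\ge e_2(\mu)$. Mix them so that $e_2$ has mean zero. Averaging (S4) bounds the mean of $e_1$ by $O(\rho_n)+e_2(\mu')/n=O(\rho_n)$.

This proves the claim. By the definition of $\widehat\pi$, both $e_1$ and $e_2$ also have mean at most $O(\rho_n)$ under $\widehat\pi$.

*Step 2: safety.* Let $\lambda_k$ be the weight used by $\widehat d$ at visit $k$. Step 1 says that
$$\begin{aligned}\widehat g_k+E\{\widehat L(Z_{k+1},\lambda_{k+1})\mid\mathcal F_k\}&\le\widehat L(Z_k,\lambda_k)+O(\rho_n),\\ c_k+E\{\widehat R(Z_{k+1},\lambda_{k+1})\mid\mathcal F_k\}&\le\widehat R(Z_k,\lambda_k)+O(\rho_n).\end{aligned}$$
Apply Lemma 1(ii) to the negatives of the two promises and use (S2). This gives
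$$L_k\le\widehat b(Z_k)+O(\rho_n),\qquad R(\widehat d)\le E\widehat D(Z_1,0)+O(\rho_n).\tag{S5}$$
Because $V^*\ge r_0$, for large $n$ we have $\widehat b=\alpha V^*-\kappa_1\rho_n+O(\rho_n)$. A sufficiently large constant $\kappa_1$ therefore ensures $L_k\le\alpha V^*(Z_k)$ at every visit, from every initial state.

*Step 3: risk.* Let $d$ be any $(\alpha-\kappa_2\rho_n)$-tolerant regime. Define $\widetilde L_k$ and $y_k$ as in Lemma 2, with $\widetilde g=\widehat g$. By (S2), for a sufficiently large constant $\kappa_2$,
$$\widehat g_k+y_k=\widetilde L_k\le\alpha V^*(Z_k)-\kappa_2r_0\rho_n+O(\rho_n)\le\widehat b(Z_k).$$
So $(A_k,y_k)$ is feasible in (5). Together with (S3), this proves (S1) for $\widetilde D=\widehat D$, $\Lambda'=\Lambda$ and $e=O(\rho_n)$.

Lemma 2 at $\lambda=0$ gives $E\widehat D(Z_1,0)\le R(d)+O(\rho_n)$. Combine this with (S5), take the infimum over $d$, and enlarge $\kappa_2$ if necessary. □

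# D Proof of Theorem 2

We construct alternatives that slightly shorten survival under one suboptimal treatment near one state. A safe estimator must protect against all of them at once.

*Step 1: the alternatives.* By Assumption 4, $r$ is continuous and $P$ preserves continuity. Hence $V^*$ is continuous, being a uniform limit of value iterates, and so is $g$.

Put $g_0=\alpha r_0/2$ and $h=(\log n/n)^{1/(2s+p)}$, so that $h^s=\rho_n$. Choose $O(h^{-p})$ points $(x_j,v_j,a_j)$ in the set $\{g\ge g_0\}$ so that every $(x,v,a)$ in this set has $x=x_j$, $a=a_j$ and $\|v-v_j\|_\infty\le h$ for some $j$.

Let $0\le\varphi\le1$ be smooth, equal to one on $[-1,1]^p$, and zero outside $[-2,2]^p$. For a small constant $\theta>0$, set
$$\psi_j(z,a)=\theta h^s\,\varphi\{(v-v_j)/h\}\,\mathbf 1\{x=x_j,\ a=a_j\}.$$
By uniform continuity, $g>0$ on the support of every $\psi_j$ when $n$ is large.

For $i=0,1,2$, let $\beta_i(z,a)=E(U^i\mathbf 1\{\epsilon\ne0\}\mid z,a)$, and define
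$$\chi=\mathbf 1\{\epsilon\ne0\}(\beta_1-U\beta_0).$$
Then $|\chi|\le1$ and $E(\chi\mid z,a)=0$. Define $\mathbb P_j$ by multiplying the conditional law of $O$ by $1+\psi_j\chi$. The initial law, the treatment mechanism and the censoring law are left unchanged.

This perturbation only moves probability among outcomes with a failure. It leaves unchanged the law of $W$, the kernel $P$, and the quantities in Assumptions 1–3. It changes $E\{f(U,\epsilon,C)\mid z,a\}$ by
$$\psi_j\big[\beta_1E(f\mathbf 1\{\epsilon\ne0\}\mid z,a)-\beta_0E(fU\mathbf 1\{\epsilon\ne0\}\mid z,a)\big].$$
This function has Hölder-$s$ norm $O(\theta)$, uniformly over $|f|\le1$. Since $\mathbb P$ is regular, $\mathbb P_j\in\mathcal P$ for small $\theta$.

Under $\mathbb P_j$, the mean stage length is
$$r^{(j)}=r-\psi_j\Delta(\beta_0\beta_2-\beta_1^2)\le r-\gamma\psi_j.\tag{S6}$$
Here $\gamma=\min\Delta(\beta_0\beta_2-\beta_1^2)$ is positive by regularity and compactness. Only suboptimal treatments are affected, and they become worse. So $V^*$ also solves the Bellman equation under $\mathbb P_j$, and it is the optimal value there.

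*Step 2: a safe estimator respects all the alternatives.* Enlarge each patient's record to include $(O,C)$ at every observed visit. The likelihood ratio of $\mathbb P_j$ to $\mathbb P$ for one patient is $\prod_k(1+\vartheta_k)$, where $\vartheta_k$ is the value of $\psi_j\chi$ at visit $k$.

At most one $\vartheta_k$ is nonzero, because a stage with $\epsilon\ne0$ is the last. Each $\vartheta_k$ has conditional mean zero. For a fixed $\ell\ge1$, Taylor's theorem and Assumption 3 therefore give
$$E\prod_k(1+\vartheta_k)^{-\ell}=1+\sum_kE\{(1+\vartheta_k)^{-\ell}-1\}\le1+\kappa\theta^2h^{2s+p},$$
where $\kappa$ depends only on $\ell$ and $\mathcal P$. The likelihood ratio $\mathcal L_j$ of the whole sample thus satisfies $E\mathcal L_j^{-\ell}\le n^{\kappa\theta^2}$.

Let $\mathcal E_j$ be the event that $\widetilde d$ is not $\alpha$-tolerant in the model $\mathbb P_j$. Safety gives $\mathbb P_j(\mathcal E_j)\le1/n$. By Hölder's inequality,
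$$\mathbb P(\mathcal E_j)\le\mathbb P_j(\mathcal E_j)^{\ell/(\ell+1)}\big(E\mathcal L_j^{-\ell}\big)^{1/(\ell+1)}\le n^{-(\ell-\kappa\theta^2)/(\ell+1)} .$$
Choose $\ell$ large and then $\theta$ small, so that $(\ell-\kappa\theta^2)/(\ell+1)>p/(2s+p)$. There are $O(n^{p/(2s+p)})$ alternatives, so $\mathbb P(\bigcup_j\mathcal E_j)\to0$.

*Step 3: the tolerance is reduced at every visit.* Fix a regime that is $\alpha$-tolerant under every $\mathbb P_j$. Its process of states, treatments and randomizations has the same law in all these models and under $\mathbb P$. Put $\kappa_3=\gamma\theta/\tau$ and $\alpha'=\alpha-\kappa_3\rho_n$. For large $n$, $\alpha'\ge\alpha/2$.

At a visit with $g_k\ge g_0$, some $j$ has $\psi_j(Z_k,A_k)=\theta\rho_n$. Tolerance under $\mathbb P_j$ and (S6) imply
$$E\Big(\sum_{i\ge k}r_i\,\Big|\,\mathcal F_k\Big)\ge(1-\alpha)V^*(Z_k)+\gamma\theta\rho_n\ge(1-\alpha')V^*(Z_k).$$
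Thus $Y_k:=\{L_k-\alpha'V^*(Z_k)\}_+$ is zero at such a visit.

At a visit with $g_k<g_0$, we have $g_k\le\alpha'r_k$. Since $V^*\ge r+PV^*$,
$$L_k-\alpha'V^*(Z_k)\le g_k-\alpha'r_k+E\{L_{k+1}-\alpha'V^*(Z_{k+1})\mid\mathcal F_k\}\le E(Y_{k+1}\mid\mathcal F_k).$$
In both cases $Y_k\le E(Y_{k+1}\mid\mathcal F_k)$. Lemma 1(ii) gives $Y_k=0$, so the regime is $\alpha'$-tolerant under $\mathbb P$. Together with Step 2, this proves the theorem. □

# E Proof of Theorem 3

*Step 1: solving (3).* Regard (3) as an operator acting on $D$. Some treatment has $g=0$, and it belongs to $A^s(z)$, so the operator preserves boundedness. By Lemma 1(i), it is a contraction in the norm $\sup_\lambda\|D(\cdot,\lambda)\|_\nu$. It therefore has at most one bounded fixed point.

Suppose $D\ge0$ is bounded, measurable in $z$, and continuous and concave in $\lambda$ with slopes in $[0,\tau]$. Then $q$ has the same properties, and $\partial^\pm q=P\partial^\pm D$ by dominated convergence.

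For $a\in A^s(z)$, the function $q(\mu)-\mu\sigma$ increases up to $m$ and is nonincreasing afterwards. If $m=\infty$, boundedness forces $\sigma=0$. With the convention $\infty\cdot0=0$, we obtain
$$J(\lambda)=\lambda g+q(\lambda\vee m)-(\lambda\vee m-\lambda)\sigma,\qquad \partial^\pm J(\lambda)=g+\min\{\sigma,\partial^\pm q(\lambda)\}.\tag{S7}$$
So $J$ is continuous and concave, with slopes in $[0,\alpha V^*]$. The operator thus preserves the stated properties, and iteration from zero converges to a fixed point that has them.

At a treatment with $g=0$, we have $\sup_\lambda D\le c+P\sup_\lambda D$. Lemma 1(ii) along an OS-optimal regime gives $D\le\tau$. Also $q(\lambda)\le J(\lambda)-\lambda g\le q(\infty)$, and hence
$$D(z,\infty)=\min_{a:\,g(z,a)=0}q(z,a,\infty).\tag{S8}$$

*Step 2: Algorithm 1 is well defined.* A one-sided derivative of a finite minimum equals that of one of the minimizers, so the tie-break is possible. Taking the first such treatment in a fixed order makes the choice measurable.

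If step 3 keeps $(\lambda,\xi)$ with $\lambda<\infty$, then $m\le\lambda$. If it does not keep the pair, then $m\ge\lambda$ and $m>0$. For finite $m>0$ we have $\partial^+q(m)\le\sigma\le\partial^-q(m)$, so the required random sign exists. For $m=\infty$, both the derivative and $\sigma$ are zero. Thus the pair $(0,-)$ never occurs, and the new weight is always $\lambda\vee m$.

*Step 3: the value of $d^*$.* Let $(\lambda,\xi)$ be the stored pair on arrival at visit $k$. Define
$$L_k^\circ=\partial^\xi D(Z_k,\lambda),\qquad R_k^\circ=D(Z_k,\lambda)-\lambda L_k^\circ .$$
Both lie in $[0,\tau]$, the second by concavity. By (S7) and step 3 of the algorithm,
$$L_k^\circ-g_k=E(L_{k+1}^\circ\mid\mathcal F_k)=\min\{\sigma_k,\partial^\xi q(Z_k,A_k,\lambda)\}\le\sigma_k .\tag{S9}$$
If the pair is kept, then $R_k^\circ=q(\lambda)-\lambda\partial^\xi q(\lambda)$. Otherwise $R_k^\circ=q(m)-m\sigma_k$. In both cases
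$$R_k^\circ=c_k+E(R_{k+1}^\circ\mid\mathcal F_k).$$
By (S8), these identities also hold at $\lambda=\infty$. Lemma 1(ii), applied in both directions, gives $L_k^\circ=L_k$ and $R_k^\circ=R_k$. Now (S9) is condition (2), so $d^*$ is $\alpha$-tolerant and $R(d^*)=ED(Z_1,0)$.

*Step 4: optimality.* Let $d$ be $\alpha$-tolerant, and put $y_k=E(L_{k+1}\mid\mathcal F_k)\in[0,\sigma_k]$. Replacing $\sigma_k$ by $y_k$ in (3) gives
$$D(Z_k,\lambda)\le\lambda L_k+\sup_{\mu\ge0}\{q(Z_k,A_k,\mu)-\mu y_k\}.$$
This is (S1) with $e=0$ and $\Lambda'$ the nonnegative rationals. Lemma 2 yields
$$ED(Z_1,\lambda)\le R(d)+\lambda E_dL_1 .$$
Taking $\lambda=0$ proves that $d^*$ is optimal. If $R(d)=R^*(\alpha)$, subtract $ED(Z_1,0)$, divide by $\lambda$ and let $\lambda\downarrow0$. This gives $E_dL_1\ge E\,\partial^+D(Z_1,0)=E_{d^*}L_1$, which is the last assertion. □

# F Proofs of Theorem 4 and Corollary 1

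*Proof of Theorem 4.* Primes denote quantities for the tolerance $\alpha-\eta$, so that $\sigma'\ge\sigma-\eta\tau$. Follow the regime $d$. Let $k^*$ be the first visit with $\sigma_k\le2\eta\tau$, and put $k^*=\infty$ if there is none.

For $k<k^*$, we have $\sigma_k'\ge\sigma_k/2>0$. The function $q'$ has slope at least $\sigma'_k$ on $[0,m'_k)$ and increases by at most $\tau$ in total. Hence
$$m_k'\le\tau/\sigma_k'\le2\tau/\sigma_k\le1/\eta .\tag{S10}$$
Set $\lambda_0=0$ and $\lambda_k=\lambda_{k-1}\vee m_k'$ for $k<k^*$. Define
$$Y_k=\{D'(Z_k,\lambda_{k-1})-\lambda_{k-1}L_k-R_k\}\,\mathbf 1\{k\le k^*\}.$$
This process is bounded, and $Y_{k^*}\le\tau$ when $k^*<\infty$.

For $k<k^*$, bound $D'$ by $J'$ at the treatment $A_k$. Then (S7) and (2) give
$$\begin{aligned}Y_k-E(Y_{k+1}\mid\mathcal F_k)&\le(\lambda_k-\lambda_{k-1})\{E(L_{k+1}\mid\mathcal F_k)-\sigma_k'\}\\&\le(\lambda_k-\lambda_{k-1})\,\eta\tau .\end{aligned}$$
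These increments telescope. By Theorem 3 and Lemma 1(ii),
$$R^*(\alpha-\eta)-R(d)=EY_1\le\tau\Pr(k^*<\infty)+\eta\tau\,E\sup_{k<k^*}\lambda_k .$$
By the definition of $k^*$ and (S10), each term is at most $\tau E\min(1,2\eta\tau/\sigma_{\min})$. □

*Proof of Corollary 1.* The function $R^*$ is nonincreasing, and a tolerant regime has nonnegative excess risk. Parts (a) and (b) follow from Theorems 1 and 2, since a monotone function is differentiable almost everywhere.

For (c), Assumption 5 gives
$$E_{d^*}\min\Big(1,\frac{2\eta\tau}{\sigma_{\min}}\Big)\le\int_0^1\min\Big(1,\frac{2\kappa_0\eta\tau}{u}\Big)du=O\{\eta\log(1/\eta)\}.$$
Apply Theorems 4 and 1 with $\eta=\kappa_2\rho_n$. With one visit, the treatment chosen by $d^*$ remains admissible at tolerance $\alpha-\eta$ unless $\sigma_1<\eta\tau$. Hence $R^*(\alpha-\eta)-R^*(\alpha)\le\kappa_0\tau^2\eta$. □

# G Details of the Examples

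*Proof of Proposition 1.* During or before a crisis at visit $k$, the optimal remaining survival is the time left until $1/2$. In the crisis, treatment 1 has $Q^*=(1-\alpha)(1/2-t_k)$, so $\sigma=0$.

Consider the regime that gives treatment 1 at the first crisis and treatment 0 at any later one. Its loss is exactly $\alpha V^*$ at the first crisis, at most $\alpha V^*$ before it, and zero afterwards. It is therefore tolerant, and its PC probability is at most $\omega$.

Now suppose a memoryless tolerant regime gives treatment 1 with positive probability in the crisis at visit $k$. Every later crisis state is then reached with positive probability. Since $\sigma=0$, condition (2) forces treatment 0 in all those states. So treatment 1 is used at no more than one crisis date. Every patient whose first crisis falls on another date fails from cause 1. □

*Proof of Proposition 2.* We have $0\le12g\le18\alpha\le1$, so the densities are valid. They are affine in $v_1$. Assumptions 1–4 and regularity therefore hold for every $s$, with suitable constants. The transitions do not depend on treatment, so the parameter $g$ is indeed $V^*-Q^*$.

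Put $\beta=(K-3/2)/4\ge1/8$. Treatment 0 at the first visit incurs risk at least $(K-1/2)/2>\beta$. Treatment 1 at the first visit, followed by treatment 1 with probability $\pi$ at the second, has risk $(1-\pi)\beta$. At tolerance $\alpha-\eta$, condition (2) at the first visit reads
$$\frac12\,\pi\,\frac{\alpha v_1}2\le\frac{\alpha v_1}8-\eta V_1,\qquad\text{that is,}\qquad \pi\le\frac12-\frac{4\eta V_1}{\alpha v_1}.$$

For $\eta=0$, all later visits have $\sigma\ge\alpha/4$. The optimum therefore takes $\pi=1/2$, and $R^*(\alpha)=\beta/2$. Moreover $\sigma_{\min}=\alpha v_1/8$, so Assumption 5 holds.

For $0<\eta<\alpha/8$, using $V_1\ge1$,
$$R^*(\alpha-\eta)-R^*(\alpha)\ge\beta\int_0^1\min\Big(\frac12,\frac{4\eta}{\alpha v_1}\Big)dv_1\ge\frac{\eta}{2\alpha}\log\frac{\alpha}{8\eta}.$$
Theorem 2 with $\eta=\kappa_3\rho_n$ completes the proof. □
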